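# When Does the Stopping Criterion Stop? Undecidability and Tight Lower Bounds for Greedy Recommenders with Mean Payoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** Křetínský, Meggendorfer and Weininger (LICS 2023) obtain stopping criteria for value iteration (VI) on turn-based stochastic games by evaluating the strategies that are greedy for the current iterate. They give a global and a local algorithm. Both are sound, but for mean payoff the claimed termination can fail. We determine how far it can be recovered.

First, in exact arithmetic it is undecidable whether the algorithms stop. This holds at precision $1/100$ for one fixed irreducible Markov decision process, whose rewards in $[0,1]$ are the only input. Second, a recommender of memoryless deterministic strategies that sees only the arena, all greedy actions of plain VI, and the evaluations of its earlier recommendations can be forced to try half of exponentially many strategies in expectation. Third, damping VI with step sizes $\alpha_i\in(0,1]$ restores termination on all games if and only if $\sum_i\alpha_i(1-\alpha_i)=\infty$. On games with constant value and bias span at most $H$, the worst-case gap of the global algorithm after $k$ rounds is $\Theta\big(H/\sqrt{1+\sum_{i\le k}\alpha_i(1-\alpha_i)}\big)$, for every schedule.

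**Index terms:** Stochastic games, value iteration, mean payoff, lower bounds

## I. Introduction

**Stochastic games (SG)** model a controller facing both chance and an adversary. Markov decision processes (MDP) are the one-player case. We study the *mean payoff*, the average reward per step in the long run.

**Value iteration (VI)** approximates the value of such systems, but does not by itself say how good the approximation is. A *stopping criterion* supplies lower and upper bounds and ends the computation once they are close [2]–[4]. Křetínský, Meggendorfer and Weininger [1] give a uniform construction for SG. A *recommender* proposes a strategy for each player in every round. Fixing either strategy leaves an MDP, which is solved completely (the *global* algorithm) or treated by local updates (the *local* algorithm). The bounds are sound for any recommendations, and they meet if the recommendations are eventually optimal.

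**Termination** thus rests on the recommender. The one proposed in [1] follows the actions that are greedy for the current iterate, and [1, Lem. 1] asserts that the resulting strategies are eventually optimal. For mean payoff this is false, and so are the termination claims of [1, Thms. 2 and 3]. The cause is periodicity, a classical obstacle in MDP theory [5], [6]. We ask whether the failing instances can be recognized, whether a better choice among the greedy actions helps, and how much the iteration itself has to change.

**Our contribution** is an answer to each question.

- *The failing instances cannot be recognized* (Theorem 1). For every two-counter machine there is an irreducible MDP on which both algorithms, run in exact arithmetic, take exactly twice as many rounds as the machine takes steps. The input of the machine affects only the rewards. Hence termination is undecidable, and terminating runs have no computable length bound.
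- *Choosing differently is no better than enumeration* (Theorem 2). Let a recommender of memoryless deterministic strategies see the arena, the entire sequence of greedy actions, and the values of all MDP it has induced, but not the rewards or iterates. On deterministic games with $6m+19$ states and $2^m$ Maximizer strategies, it needs $(2^m+1)/2$ rounds in expectation.
- *Damping helps, at a rate we determine up to a constant factor* (Theorems 3 and 4). We characterize the damping schedules that guarantee termination. On games with constant value and bias span at most $H$, every schedule needs $\Omega((H/\varepsilon)^2)$ rounds in the worst case to certify precision $\varepsilon$. Plain VI attains that precision, without the certificate, after $\lceil H/\varepsilon\rceil$ rounds.

### A. Further Related Work

*Suboptimal greedy strategies* in undiscounted VI go back to Lanery [5]. Federgruen and Schweitzer [6] survey the phenomenon, including the possibility that only such strategies are generated; see also [7]. We claim no novelty for the phenomenon itself.

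*Computing with VI* is the subject of Balaji et al. [8], the work closest to Theorem 1. They simulate counter programs to show that finding an optimal action at a given binary horizon is EXPTIME-complete. Varonka and Watanabe [9] decide several cases of the orbit problem for Bellman operators. We use two known ideas: simulating machines by piecewise linear maps [8], [10], and embedding signed matrices in stochastic ones [11]. Such simulations produce exponentially fading signals. Our new ingredient lets a fading signal control a *constant* loss of mean payoff in every round, inside an irreducible MDP.

*Recovering strategies from values* is as hard as solving the game [12], [13]. Those results are reductions. Theorem 2 is an unconditional bound in a model with restricted access.

*Damping* is known as the aperiodicity transformation [14] and as Krasnoselskii–Mann iteration. It has been analysed for irreducible games [15] and multichain MDP [16]. Our upper bounds apply the residual estimate of [17], which is known to be sharp [18]. A large residual need not make greedy strategies bad, however. Our lower bound concerns their actual mean payoff, in all rounds at once.

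## II. Preliminaries

### A. Stochastic Systems

An SG $\mathsf G$ has a finite state set $\mathsf S$, divided between *Maximizer* and *Minimizer*. Each state has finitely many actions, at least one, and each action has a successor distribution $\delta(s,a,\cdot)$. These data form the *arena*. In addition there is a reward function $\mathsf r:\mathsf S\to\mathbb R$. In a *deterministic* game each action has one successor, and we identify the two. For $f:\mathsf S\to\mathbb R$ we write $f(s,a)=\sum_{s'}\delta(s,a,s')f(s')$. The norm $\|\cdot\|$ is the maximum norm.

The value $\mathsf V$ is the optimal expectation of the lower limit of the average reward. Both players have optimal memoryless deterministic (MD) strategies [19]. As in [1], "strategy" means MD strategy. Fixing Maximizer's strategy $\sigma$ or Minimizer's strategy $\tau$ gives an MDP $\mathsf G^\sigma$ or $\mathsf G^\tau$, with values
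$$\mathsf V^\sigma\le \mathsf V\le \mathsf V^\tau .$$
We have $\mathsf V(s)=\operatorname{opt}_a\mathsf V(s,a)$, where $\operatorname{opt}$ is $\max$ or $\min$ according to the owner of $s$. An action is *safe* if $\mathsf V(s,a)=\mathsf V(s)$.

An MDP is *irreducible* if every strategy induces an irreducible Markov chain. A *maximal end component* (MEC) is an inclusion-maximal set of states and actions that is strongly connected and closed under successors. We refer to [20] for standard facts on MDP.

### B. Value Iteration and Recommenders

The Bellman operator is $\mathsf Bx(s)=\mathsf r(s)+\operatorname{opt}_a x(s,a)$. It is nonexpansive. *Plain VI* is the sequence $x_0=0$, $x_i=\mathsf Bx_{i-1}$, and it satisfies $x_i/i\to\mathsf V$ [1, App. A]. An action is *greedy for $x$* if it attains $\operatorname{opt}_a x(s,a)$.

A *recommender* outputs a pair $(\sigma_i,\tau_i)$ in each round $i\ge1$. It is *stable* if both strategies are optimal from some round on. The *greedy recommender* uses actions that are greedy for $x_i$. Our results hold however ties are broken.

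Replacing $\mathsf r$ by $c\,\mathsf r+c'$ with $c>0$ transforms all values in the same way and preserves greedy actions. We therefore use signed rewards in constructions and normalize afterwards.

### C. The Two Algorithms

Both algorithms of [1] start from constant bounds $\mathsf L_0\le\min\mathsf r$ and $\mathsf U_0\ge\max\mathsf r$, which are finite in the local algorithm. They stop once $\mathsf U_i(s_0)-\mathsf L_i(s_0)\le\varepsilon$ at the initial state $s_0$. We describe the lower bounds; the upper bounds are dual and use $\tau_i$.

The *global algorithm* sets $\mathsf L_i=\max(\mathsf L_{i-1},\mathsf V^{\sigma_i})$.

The *local algorithm* works in $\mathsf G^{\sigma_i}$. It first sets
$$\hat{\mathsf L}_i(s)=\max\big(\mathsf L_{i-1}(s),\ \min\nolimits_a\mathsf L_{i-1}(s,a)\big).$$
On each MEC $E$ it then sets
$$\mathsf L_i(s)=\max\big(\hat{\mathsf L}_i(s),\ \min(\mathsf{stay}(E,s),\mathsf{exit}(E))\big),$$
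and elsewhere $\mathsf L_i=\hat{\mathsf L}_i$. Here $\mathsf{stay}(E,s)$ is the value of the MDP restricted to $E$. The number $\mathsf{exit}(E)$ is the least $\hat{\mathsf L}_i(s',a)$ over the actions leaving $E$, or $\infty$ if there is none. (The pseudocode in [1] has a misprint in the comparison with the previous bound. We use the monotone update described in its text.)

Both algorithms maintain $\mathsf L_i\le\mathsf V\le\mathsf U_i$ for every recommender [1].

## III. The Previous Approach and Where It Gets Stuck

The proof of [1, Lem. 1] shows that greedy actions are eventually safe. For mean payoff, it then infers that the recurrent classes they form are optimal. This inference fails when a player profits from waiting for a favourable phase.

**Example 1.** Minimizer owns $c_0$, $c_1$ and $\mathit{hub}$, with rewards $2$, $-2$ and $5$. From $c_j$ she moves to $c_{1-j}$ or $\mathit{hub}$, and from $\mathit{hub}$ to $w_0$ or $w_1$. Maximizer owns $w_0$ and $w_1$, both with reward $-1$. In $w_j$ he either *waits* there or moves to $c_j$.

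If he never waits, every cycle has nonnegative reward. Minimizer can keep the play in $\{c_0,c_1\}$ once it arrives there, so $\mathsf V\equiv0$. Plain VI runs as follows.

| $i$ | $c_0$ | $c_1$ | $w_0$ | $w_1$ | $\mathit{hub}$ |
|---|---|---|---|---|---|
| 1 | 2 | −2 | −1 | −1 | 5 |
| 2 | 0 | 0 | 1 | −2 | 4 |
| 3 | 2 | −2 | 0 | −1 | 3 |
| 4 | 0 | 0 | 1 | −2 | 4 |

Since $x_4=x_2$, waiting is strictly preferred in $w_1$ in all odd rounds and in $w_0$ in all even rounds. Minimizer can always steer to a waiting state, so every recommendation has value at most $-1$ everywhere. △

The local algorithm combines information from different rounds, so it might still succeed here. The next lemma shows that it does not. Call $C\subseteq\mathsf S$ a *trap* if all actions of Maximizer's states in $C$, and at least one action of each of Minimizer's states in $C$, have all their successors in $C$. Let $\mathsf G_C$ be the game restricted to $C$ and these actions.

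**Lemma 1.** *Let $C$ be a trap and $k\ge1$. Suppose that each of $\sigma_1,\dots,\sigma_k$ has value at most $v$ at all states of $\mathsf G_C$. Then $\mathsf L_k\le v$ on $C$ in both algorithms.*

*Proof.* We have $\mathsf L_0\le\min\mathsf r\le v$. The global case follows because $\mathsf V^{\sigma_i}\le v$ on $C$.

For the local case, assume $\mathsf L_{i-1}\le v$ on $C$. Then $\hat{\mathsf L}_i\le v$ on $C$, since $C$ is a trap. Let $E$ be a MEC of $\mathsf G^{\sigma_i}$ and $s\in E\cap C$. From $s$, follow Minimizer's optimal reply to $\sigma_i$ in $\mathsf G_C$. If it never uses an action leaving $E$, then $\mathsf{stay}(E,s)\le v$. Otherwise some action leaving $E$ has all its successors in $C$, and $\mathsf{exit}(E)\le v$. Either way $\mathsf L_i(s)\le v$. ∎

Taking $C=\mathsf S$, neither algorithm stops on Example 1 for any $\varepsilon<1$.

## IV. Plain: Stopping Is Undecidable

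The cycle in Example 1 is easy to detect. We now show that failure cannot be detected in general.

*How can a fading signal matter?* The MDP has two sides and normally alternates between them, so the iterates have a high and a low phase. At a cost $\kappa$ close to $1$, Maximizer can remain on one side and switch to the high phase. Each time this is greedy, the difference between the phases shrinks towards $\kappa$. The decision thus approaches a tie, which a fading signal can tip. The loss in mean payoff from remaining does not fade.

*Where is the machine?* It runs in the differences between states of the same side. These differences are unaffected by the phase switches.

### A. From Machines to Linear Forms

A two-counter machine has counters $c_1,c_2$ and a finite instruction set $Q$. An *increment* raises a counter and jumps. A *test* jumps to one instruction if its counter is zero, and otherwise decrements it and jumps to another. The halting instruction $q_{\rm h}$ jumps to itself. We may assume that the initial instruction $q_{\rm in}$ is an increment that is never jumped to.

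Let $T(n)\in\{1,2,\dots,\infty\}$ be the number of steps to reach $q_{\rm h}$ from counters $(n,0)$. For some fixed machine, $\{n: T(n)<\infty\}$ is $\Sigma^0_1$-complete [21].

Let the index set $I$ contain $q$ and $\bar q$ for each $q\in Q$, the indices $c_k$ and $\bar c_k$ for $k=1,2$, and $q^?$ for each test $q$. Given $Y\in\mathbb R^I$, assign weights to the transitions of the machine. The only transition of a non-test $q$ has weight $Y(\bar q)$. The zero transition of a test $q$ has weight $Y(q^?)$, and its other transition has weight $Y(\bar q)-Y(q^?)$. Define $Y'=F(Y)$ as follows:

- $Y'(\bar q)=Y(q)$ and $Y'(\bar c_k)=Y(c_k)$.
- $Y'(q^?)=\max(0,\,Y(q)-Y(c_k))$, where $q$ tests $c_k$.
- $Y'(q)$ is the total weight of the transitions into $q$.
- $Y'(c_k)$ is $Y(\bar c_k)$, plus the weight of the transitions incrementing $c_k$, minus the weight of those decrementing it.

Let $Y_0(\bar q_{\rm in})=1$ and $Y_0(\bar c_1)=n$, with all other entries $0$, and let $Y_{i+1}=F(Y_i)$. By induction, the configuration after $t\ge1$ steps appears twice. The vector $Y_{2t-1}$ holds the indicator of the instruction and the two counters in the entries $q,c_k$. The vector $Y_{2t}$ holds them in the entries $\bar q,\bar c_k$, and has $Y_{2t}(q^?)=1$ if $q$ is current and its counter is zero. All other entries vanish.

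Each coordinate of $F$ is a maximum of one or two linear forms. Whenever there are two, both vanish at $Y_0$.

Let $K\ge4|Q|$ be an integer bounding the sum of the absolute coefficients of each form, and put $\lambda=1/(8K(|I|+1))\le 1/16$. We read the machine through one more form,
$$\psi(Y)=\sum_{q}\psi_q\,\big(Y(q)+Y(\bar q)\big),$$
where $\psi_{q_{\rm in}}=-\lambda$, $\psi_{q_{\rm h}}=2$, and $\psi_q=1-2\lambda$ otherwise. It obeys the same bound $K$. With $T=T(n)$,
$$\psi(Y_i)=\begin{cases}-\lambda& i=0,\\ 1-2\lambda&1\le i<2T-1,\\ 2&i\ge 2T-1.\end{cases}\tag{1}$$

### B. From Linear Forms to an MDP

Let $W=I\cup\{\mathsf d,\mathsf o,\mathsf t\}$. Let the distribution $\nu$ give mass $1/2$ to $\mathsf d$, mass $1/4$ to $\mathsf o$, and mass $1/(4(|I|+1))$ to each other element. For any of our forms $\varphi(Y)=\sum_{w\in I}\varphi_wY(w)$, put
$$\nu_\varphi=\nu+\lambda\sum_{w\in I}\varphi_w(\mathbf 1_w-\mathbf 1_{\mathsf o}).$$
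By the choice of $\lambda$, this is a distribution with full support. It satisfies $\nu_\varphi(\mathsf d)=1/2$ and $\nu_\varphi(\mathsf o)\ge3/16$.

The states of the MDP are the pairs $(w,j)$ with $w\in W$ and *side* $j\in\{0,1\}$. All belong to Maximizer. Each action draws the next first component from a distribution on $W$.

- For $w\in I$, state $(w,j)$ has one action for each form $\varphi$ in coordinate $w$ of $F$. It draws from $\nu_\varphi$ and changes sides.
- States $(\mathsf o,j)$, $(\mathsf t,j)$ and $(\mathsf d,j)$ have an action that draws from $\nu$ and changes sides.
- State $(\mathsf d,j)$ also has the action $\mathsf{remain}$. It draws from $\nu_\psi+\frac j8(\mathbf 1_{\mathsf t}-\mathbf 1_{\mathsf o})$ and keeps the side.

Every action reaches all states of one side, and $(\mathsf o,j)$ leads to the other side. Hence the MDP is irreducible. Its arena does not depend on $n$.

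Put $\xi=1/(n+1)$. Define $y_i\in\mathbb R^W$ by $y_i(w)=\xi\lambda^iY_i(w)$ for $w\in I$ and $y_0(\mathsf t)=16$. All other entries, including $y_i(\mathsf t)$ for $i\ge 1$, are $0$. The rewards are
$$\mathsf r_n(w,j)=2j-1+y_1(w)-y_0(w)\in[-17,2].$$
Finally, let $\kappa=1-\xi\lambda^2\ge255/256$.

**Lemma 2.** *This MDP has the following properties.*

1. *The value is a constant $g$. Strategies that avoid $\mathsf{remain}$ are optimal. Strategies that use it in exactly one state have value $g-\kappa/3$.*
2. *For $1\le i<2T(n)$, every strategy greedy for $x_i$ uses $\mathsf{remain}$ in exactly one state. For $i\ge2T(n)$, none uses it.*

The proof is in Appendix A.

### C. Termination

**Theorem 1.** *For every two-counter machine as above, one can construct the arena of an irreducible MDP with at most two actions per state, and rational rewards in $[0,1]$ computable from $n$, with the following property. For every $\varepsilon\in[0,1/100]$, both algorithms, using the greedy recommender of plain VI in exact arithmetic, stop exactly in round $2T(n)$. They never stop if $T(n)=\infty$.*

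*Proof.* Use the rewards $(\mathsf r_n+17)/19$. Before round $2T(n)$, Lemmas 1 and 2 give a gap of at least $\kappa/57>1/100$.

In round $2T(n)$ an optimal $\sigma$ is recommended, so the global bounds coincide. Each of $\mathsf G$ and $\mathsf G^\sigma$ is a single MEC without exits. Hence the local bounds equal the staying values and coincide too. ∎

**Corollary 1.** *There is a fixed arena of an irreducible MDP with the following property. For either algorithm as in Theorem 1, with $\varepsilon=1/100$ and any computable tie-breaking rule, the set of rational reward functions in $[0,1]$ on which it stops is $\Sigma^0_1$-complete. No computable function of the input length bounds the number of rounds of the terminating runs.*

*Proof.* Hardness follows from Theorem 1 and [21]. Membership follows by running the algorithm. A computable bound would decide the set. ∎

## V. Selective: No Better than Enumeration

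One may try to keep plain VI and choose more carefully, for example by a majority vote over past rounds or by learning from failed recommendations. The following definition covers such rules.

**Definition 1.** A *selective recommender* is a possibly randomized procedure of unlimited computational power. It knows the arena and the sets of greedy actions for all iterates of plain VI, including future ones. After recommending MD strategies $(\sigma_i,\tau_i)$, it learns the vectors $\mathsf V^{\sigma_i}$, $\mathsf V^{\tau_i}$, $\mathsf L_i$ and $\mathsf U_i$. It has no other access to the rewards.

### A. How to Hide a Strategy?

Maximizer chooses between a short and a long branch, exactly one of which is right. Minimizer can leave to a periodic part of the game. This makes the iterates oscillate so strongly that the greedy choice depends only on the timing.

The induced MDP must not reveal the right branch either. The branches merge before Minimizer moves, so none of her strategies can separate them. A shared path lets her exploit any single mistake from all copies of the gadget.

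For $\beta\in\{\text{short},\text{long}\}^m$, the deterministic game $\mathsf G_\beta$ has the following edges, where $k=1,\dots,m$:
$$s_k\to a_k\to u_k,\qquad s_k\to b_k\to b_k'\to b_k''\to u_k,\qquad u_k\to s_k,\ e,\ \ell_1,$$
$$\ell_1\to\dots\to\ell_{12},\qquad \ell_{12}\to s_k,\ f,\qquad f\to f'\to f',$$
$$e\to c_1\to c_2\to c_3\to c_4\to c_1 .$$
Maximizer owns the states $s_k$, so $\beta$ can be read as one of his $2^m$ strategies. Minimizer owns the rest. The initial state is $\ell_{12}$.

Let $(p_k,q_k)=(6,-5)$ if $\beta_k$ is short, and $(p_k,q_k)=(-3,10)$ if it is long. The nonzero rewards are:

| $a_k$ | $b_k$ | $b_k''$ | $\ell_1$ | $f$ | $e$ | $c_2$ | $c_3$ | $c_4$ |
|---|---|---|---|---|---|---|---|---|
| $p_k$ | −4 | $q_k+4$ | 24 | −15 | −30 | 37 | −13 | −24 |

**Lemma 3.** *For each $i\ge1$, every state of $\mathsf G_\beta$ has a unique action greedy for $x_i$, and this action does not depend on $\beta$.*

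The proof is in Appendix B. Let $C$ consist of the $m$ gadgets and $\ell_1,\dots,\ell_{12}$. This set is a trap.

**Lemma 4.** *We have $\mathsf V=\mathsf V^\beta\equiv0$. Every $\sigma\ne\beta$ has value $0$ outside $C$ and value $-1$ on $C$, also in the game restricted to $C$. Every $\mathsf V^\tau$ is independent of $\beta$. So are the staying values of the MECs induced by any $\tau$, and by any $\sigma$ as long as $\beta\ne\sigma$.*

*Proof.* Outside $C$ the mean payoff is $0$. A *passage* from $s_k$ to $u_k$ has three states and reward $p_k$, or five states and reward $q_k$. Its average reward is therefore $2$ on the branch $\beta_k$ and $-1$ on the other branch. The path $\ell_1,\dots,\ell_{12}$ has average $2$. After a finite prefix, a play in $C$ is a concatenation of such pieces.

Against $\beta$, staying in $C$ yields $2$, so Minimizer leaves and $\mathsf V^\beta\equiv0$. She can always leave, so $\mathsf V\equiv0$. Against $\sigma\neq\beta$, she moves within $C$ to a gadget where $\sigma$ is wrong and repeats its passage. This yields $-1$, the least possible average. The only MEC of $\mathsf G^\sigma$ in $C$ is $C$ without the unused branches, and its staying value is $-1$.

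For fixed $\tau$, Maximizer cannot influence whether the play leaves $C$. He obtains $0$ if it does and $2$ otherwise. A MEC of $\mathsf G^\tau$ in $C$ contains both branches of every gadget it meets, so its staying value is $2$. ∎

### B. The Lower Bound

**Theorem 2.** *Normalize the rewards of the games $\mathsf G_\beta$, which have $6m+19$ states, to $[0,1]$, and let $\varepsilon\le1/100$. For either algorithm and every selective recommender, there is a $\beta$ for which the expected number of rounds is at least $(2^m+1)/2$. If the recommender is deterministic, there is a $\beta$ that requires at least $2^m$ rounds.*

*Proof.* For all $\beta$ the least reward is $-30$ and the greatest is $37$, so the initial bounds do not depend on $\beta$. By Lemmas 1 and 4, the normalized gap is at least $1/67$ until $\beta$ is recommended.

Fix the random choices of the recommender. Run it with the greedy actions of Lemma 3, and answer every recommendation as Lemma 4 prescribes for $\sigma\neq\beta$. These answers also determine the bounds of either algorithm. We obtain a list $\sigma_1,\sigma_2,\dots$ that is independent of $\beta$. The run on $\mathsf G_\beta$ follows this list up to the first occurrence of $\beta$.

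The $2^m$ strategies first occur at distinct positions, or never. So the average position is at least $(2^m+1)/2$ and the largest is at least $2^m$. Averaging over the random choices finishes the proof. ∎

For the global algorithm both bounds are attained. Enumerate Maximizer's strategies in random or fixed order, and pair each with a $\tau$ that always leaves $C$.

## VI. Damped: How Much Is Enough?

We now change the iteration. A *schedule* is a sequence $\alpha_1,\alpha_2,\dots\in(0,1]$. *Damped VI* is
$$x_0=0,\qquad x_i=(1-\alpha_i)x_{i-1}+\alpha_i\mathsf Bx_{i-1}.$$
Throughout this section the recommender is greedy for these iterates. We write
$$t_k=\sum_{i\le k}\alpha_i,\qquad \Lambda_k=\sum_{i\le k}\alpha_i(1-\alpha_i).$$

*Why these quantities?* On a Markov chain, damped VI equals plain VI averaged over a random horizon with mean $t_k$ and variance $\Lambda_k$. An oscillation with period well above $\sqrt{\Lambda_k}$ survives this averaging. We stretch Example 1 to such a period. Waiting then remains attractive at a cost of order $1/\sqrt{\Lambda_k}$ per step.

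For $H>0$, let $\mathcal G_H$ be the class of SG for which $\mathsf Bh=h+g$ has a solution with $g$ constant and $\max h-\min h\le H$. These are the games with constant value $g$ and *bias span* at most $H$.

**Theorem 3.**

1. *For every schedule, every game in $\mathcal G_H$ and every $k\ge1$, the global algorithm satisfies*
$$\mathsf U_k-\mathsf L_k\le\frac{3H}{\sqrt{1+\Lambda_k}}.$$
2. *For every $\Lambda\ge0$ there is a deterministic game in $\mathcal G_H$, with real rewards and $O(\sqrt{1+\Lambda})$ states, with the following property. For every schedule and every $k\ge1$ with $\Lambda_k\le\Lambda$, both algorithms satisfy, at all states,*
$$\mathsf U_k-\mathsf L_k\ge\frac{H}{20\sqrt{1+\Lambda}}.$$

Part 2 is proved in Appendix C and part 1 in Appendix D. Taking $\Lambda=\Lambda_k$, the two bounds match within a factor of $60$ for every schedule.

We always have $\Lambda_k\le k/4$. For $0<\varepsilon\le H/40$, apply part 2 with $\Lambda=(H/(40\varepsilon))^2-1$. This gives one game on which every schedule needs more than $4\Lambda$ rounds. By part 1, the global algorithm with $\alpha_i=1/2$ attains this quadratic order. In contrast, nonexpansiveness gives $\|\mathsf B^k0/k-\mathsf V\|\le H/k$ on $\mathcal G_H$.

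The same quantity decides termination on arbitrary SG.

**Theorem 4.** *Fix a schedule.*

1. *If $\Lambda_k\to\infty$, the greedy recommender is stable on every SG, and both algorithms stop for every $\varepsilon>0$.*
2. *Otherwise there are a deterministic game and an $\varepsilon>0$ for which neither algorithm stops.*

Part 2 is Theorem 3(2) with $\Lambda=\sup_k\Lambda_k$. Part 1 is proved in Appendix D.

## VII. Discussion

### A. Relationship to [1]

Our results concern mean payoff only. They do not affect the soundness of the bounds, or termination under the assumption of a stable recommender. An aperiodicity transformation appears in [1] for approximating staying values. Theorem 4 shows that applying it to the recommender as well repairs both algorithms.

### B. Role of the Assumptions

Theorem 1 uses exact cancellations, so it makes no claim about floating-point implementations. Example 1 needs only small integers.

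Theorem 2 uses the requirement of [1, Def. 1] that recommendations are MD. In $\mathsf G_\beta$, tossing a fair coin in every $s_k$ is optimal, because $p_k+q_k>0$. The theorem also does not cover procedures that read rewards, iterates or bias vectors, such as classical strategy iteration.

Theorem 3 is specific to damping. It does not cover other modifications of VI, such as anchoring [16].

## VIII. Conclusion

For mean payoff, stopping criteria driven by the greedy strategies of plain VI have an undecidable termination problem in exact arithmetic. Selecting MD strategies from greedy actions and induced values alone is, in the worst case, no better than enumeration. Damping restores termination exactly when $\sum_i\alpha_i(1-\alpha_i)$ diverges. We leave open the least number of states for which Corollary 1 holds, and the complexity of the termination problem on deterministic games.

## Appendix A. Proof of Lemma 2

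Write $\langle y\rangle=\sum_w\nu(w)y(w)$. Put $g=-\langle y_0\rangle$ and $z_0(w,j)=1-j+y_0(w)$.

*Values.* Let $a\neq\mathsf{remain}$ be an action of $s=(w,j)$. All forms in a coordinate of $F$ agree at $Y_0$, so
$$z_0(s,a)=j+\langle y_0\rangle+y_1(w).$$
For $s=(\mathsf d,j)$, equation (1) and $y_0(\mathsf t)=16$ give
$$z_0(s,\mathsf{remain})=1-j+\langle y_0\rangle-\xi\lambda^2+2j=j+\langle y_0\rangle+\kappa .$$
Hence for all $s$ and $a$,
$$\mathsf r_n(s)=g+z_0(s,a)-z_0(s)-\kappa\,[a=\mathsf{remain}].\tag{2}$$
Average (2) over the stationary distribution of a strategy. Its value is $g$ minus $\kappa$ times the frequency of $\mathsf{remain}$.

Suppose $\mathsf{remain}$ is used only in $(\mathsf d,j)$, and let $\pi_j$ be the stationary mass of side $j$. Every action draws $\mathsf d$ with probability $1/2$, so $(\mathsf d,j)$ has mass $\pi_j/2$. Balancing the flow between the sides gives $\pi_j/2=1-\pi_j$. The frequency of $\mathsf{remain}$ is therefore $1/3$. This proves part 1.

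*Iterates.* Put $z_i=x_i-ig+z_0$. By (2),
$$z_{i+1}(s)=\max_a\big(z_i(s,a)-\kappa\,[a=\mathsf{remain}]\big),\tag{3}$$
and the maximizing actions are exactly those greedy for $x_i$. Let $R_i^j=\sum_w\nu(w)z_i(w,j)$, with superscripts read modulo $2$.

We claim that $z_i(w,j)-z_i(\mathsf o,j)=y_i(w)$ for all $w\ne\mathsf d$. This holds for $i=0$. If it holds for $i$, an action on side $j$ that belongs to a form $\varphi$ of $F$ has expectation $R_i^{j+1}+\xi\lambda^{i+1}\varphi(Y_i)$. Thus
$$z_{i+1}(w,j)=R_i^{j+1}+y_{i+1}(w)\qquad(w\neq\mathsf d),$$
which proves the claim for $i+1$.

Let $e_i^j$ be the advantage of $\mathsf{remain}$ over the other action of $(\mathsf d,j)$ in (3). Then $z_{i+1}(\mathsf d,j)=R_i^{j+1}+\max(0,e_i^j)$, and so
$$R_{i+1}^j=R_i^{j+1}+\langle y_{i+1}\rangle+\tfrac12\max(0,e_i^j).$$
Define $D_i=R_i^i-R_i^{i+1}-\kappa$ and $\mu_i=\xi\lambda^{i+1}$. We obtain
$$D_{i+1}=D_i-\tfrac12\max(0,e_i^i)+\tfrac12\max(0,e_i^{i+1}).\tag{4}$$
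Since $x_0=0$, we have $e_0^0=e_0^1=0$. Therefore $D_1=D_0=1-\kappa=\mu_1$. For $i\ge1$ we have $y_i(\mathsf t)=0$, so the claim gives
$$e_i^i=D_i+\mu_i\psi(Y_i),\qquad e_i^{i+1}=-D_i-2\kappa+\mu_i\psi(Y_i).$$
As long as $|D_i|\le\mu_1$, we have $e_i^{i+1}\le3\mu_1-2\kappa<0$. The following induction maintains this bound. Let $i^*=2T(n)-1$, and use (1) and (4).

- For $1\le i<i^*$, we have $D_i=\mu_i$. Hence $e_i^i=(2-2\lambda)\mu_i>0$ and $D_{i+1}=\lambda\mu_i=\mu_{i+1}$.
- For $i=i^*$, we have $D_i=\mu_i$. Hence $e_i^i=3\mu_i>0$ and $D_{i+1}=-\mu_{i^*}/2$.
- For $i>i^*$, we have $D_i=-\mu_{i^*}/2$. Hence $e_i^i\le(2\lambda-\frac12)\mu_{i^*}<0$ and $D_{i+1}=D_i$.

If $T(n)=\infty$, only the first case occurs. All advantages are nonzero for $i\ge1$, which proves part 2. ∎

## Appendix B. Proof of Lemma 3

Congruences are modulo $4$. For $i\ge1$ we have $x_i(f)=-15$, and
$$x_i(e)=-30,\ -30,\ 7,\ -6\quad\text{for } i\equiv1,2,3,0\text{ respectively.}$$
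Fix a gadget, drop its index, and put $P_i=x_i(u)$. We prove the following by induction on $i\ge1$, for all gadgets together.

1. $P_0=P_1=0$ and $P_4=p$. For all other indices, $P_i=-6$ if $i\equiv1$, $P_i=-30$ if $i\equiv2,3$, and $P_i=p-6$ if $i\equiv0$.
2. $x_i(s)\ge-14$.
3. The unique greedy successor of $s$ is $a$ if $i\equiv1,2$, and $b$ otherwise. That of $u$ is $s$ if $i\equiv3$, and $e$ otherwise. That of $\ell_{12}$ is $f$.

Claims 1 and 2 hold at $i=1$. Assume them up to $i$, and claim 3 below $i$. We derive claim 3 at $i$ and the other claims at $i+1$.

*State $\ell_{12}$.* By claim 2, the successor $f$ is strictly best. All iterates at $\ell_{12}$ so far are $0$ or $-15$. Hence $x_i(\ell_1)\ge9>x_i(e)$, and $\ell_1$ is not greedy at $u$.

*State $s$.* We have $x_i(a)=p+P_{i-1}$. For $i=1,2$ this is $p\ge-3$, whereas $x_i(b)=-4$. For $i\ge3$ we have $x_i(b)=q+P_{i-3}$. One of $P_{i-1},P_{i-3}$ equals $-30$ and the other is at least $-9$. The larger is $P_{i-1}$ exactly if $i\equiv1,2$. As $p,q\in[-5,10]$, the corresponding successor has iterate at least $-14$, and the other at most $-20$. This gives the greedy choice and claim 2 at $i+1$.

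*State $u$.* There are three cases.

- If $i\equiv1,2$, then $x_i(e)=-30<x_i(s)$. So $P_{i+1}=-30$.
- If $i\equiv3$, then $x_i(s)=p+P_{i-2}$. This is $p$ for $i=3$ and $p-6$ later. It is below $x_i(e)=7$, so it equals $P_{i+1}$.
- If $i\equiv0$, then $x_i(s)=q+P_{i-4}\in\{q,\ p+q,\ p+q-6\}$. Since $q\ge-5$ and $p+q\ge1$, it exceeds $x_i(e)=-6$. So $P_{i+1}=-6$.

All other states have a single action. ∎

## Appendix C. The Lower Bound for Damping

We prove Theorem 3(2). By scaling, assume $H=5$. Put
$$d=\big\lceil9\sqrt{1+\Lambda}\,\big\rceil,\qquad\theta=\frac{2\pi}d,\qquad\gamma=\frac1{4\sqrt{1+\Lambda}},\qquad h_j=\cos(j\theta).$$
Then $0.62\le\theta\sqrt{1+\Lambda}\le0.7$.

*The game.* For $j\in\mathbb Z_d$, Minimizer's state $c_j$ has reward $h_j-h_{j+1}$ and successors $c_{j+1}$ and $\mathit{hub}$. Maximizer's state $w_j$ has reward $-\gamma$ and successors $w_j$ and $c_j$. Minimizer's state $\mathit{hub}$ has reward $5$ and all $w_j$ as successors.

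Set $h(c_j)=h_j$, $h(w_j)=h_j-\gamma$ and $h(\mathit{hub})=5+\min_jh(w_j)\ge3$. Then $\mathsf Bh=h$, and $h$ has span $5$. So the game lies in $\mathcal G_5$ and $\mathsf V\equiv0$.

*The iterates.* Let $N_i$ be a sum of independent Bernoulli variables with means $\alpha_1,\dots,\alpha_i$, and let $\rho_i=\Pr[N_i\ge1]$. Write $\mathbb E[X;A]$ for $\mathbb E[X\mathbf 1_A]$. We claim
$$x_i(c_j)=\mathbb E[h_j-h_{j+N_i}],\qquad x_i(\mathit{hub})\ge2\rho_i,$$
$$x_i(w_j)\ge\mathbb E[h_j-h_{j+N_i-1}-\gamma;\ N_i\ge1].$$
This holds for $i=0$. If it holds for $i$, then $x_i(c_j)\le2\rho_i\le x_i(\mathit{hub})$ and $x_i(w_j)\ge-3$ for all $j$. Hence
$$\mathsf Bx_i(c_j)=\mathbb E[h_j-h_{j+N_i+1}],\qquad \mathsf Bx_i(\mathit{hub})\ge2,$$
$$\mathsf Bx_i(w_j)\ge\mathbb E[h_j-h_{j+N_i}-\gamma].$$
These are the claimed expressions with $N_i+1$ in place of $N_i$. Mixing with weights $1-\alpha_{i+1}$ and $\alpha_{i+1}$ proves the claim for $i+1$.

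*Some state waits.* Fix $1\le i\le k$, and let $\omega=e^{\mathrm i\theta}$. The claim gives
$$x_i(w_j)-x_i(c_j)\ge\operatorname{Re}\big(\omega^j(1-\omega^{-1})Z\big)-\gamma\rho_i,\qquad Z=\mathbb E[\omega^{N_i};\ N_i\ge1].\tag{5}$$
The variable $N_i$ has mean $t_i$ and variance $\Lambda_i$. Using $\cos u\ge1-u^2/2$,
$$|Z|\ge\mathbb E[\cos(\theta(N_i-t_i));\ N_i\ge1]\ge\rho_i-\theta^2\Lambda_i/2 .$$
We have $\rho_i\ge1-e^{-t_i}\ge\frac12\min(1,t_i)>0$, so
$$\Lambda_i\le\min(\Lambda,t_i)\le2(1+\Lambda)\rho_i .$$
As $\theta^2(1+\Lambda)\le1/2$, it follows that $|Z|\ge\rho_i/2$.

Choose $j$ so that the argument of $\omega^j(1-\omega^{-1})Z$ is at most $\theta/2$ in absolute value. The real part in (5) is then at least
$$\cos(\theta/2)\cdot2\sin(\theta/2)\cdot\frac{\rho_i}2=\frac{\rho_i\sin\theta}2\ge0.45\,\theta\rho_i>\gamma\rho_i .$$
Here we used $\sin\theta\ge0.9\,\theta$ for $\theta\le0.7$, and $0.45\cdot0.62>1/4$.

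So waiting is the unique greedy action in $w_j$. Against $\sigma_i$, Minimizer can force a waiting state from everywhere, which gives $\mathsf V^{\sigma_i}\le-\gamma$. Lemma 1 with $C=\mathsf S$ yields $\mathsf L_k\le-\gamma$, while $\mathsf U_k\ge0$. Finally, $\gamma=H/(20\sqrt{1+\Lambda})$. ∎

## Appendix D. The Upper Bounds for Damping

We use two published results.

- **Residual bound [17].** Let $\mathsf N$ be a nonexpansive self-map of a convex set of diameter $\Delta$ in a normed space. Let $z_0$ lie in the set, and let $z_i=(1-\alpha_i)z_{i-1}+\alpha_i\mathsf Nz_{i-1}$. Then $\|\mathsf Nz_k-z_k\|\le\Delta/\sqrt{\pi\Lambda_k}$.
- **Invariant half-line [22].** For every nonexpansive piecewise affine map $\mathsf B$ on $\mathbb R^{\mathsf S}$, there are vectors $h,v$ with $\mathsf B(h+tv)=h+(t+1)v$ for all $t\ge0$.

For our operator, $v=\lim_k\mathsf B^k0/k=\mathsf V$. The next lemma is the game version of a standard MDP estimate [20].

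**Lemma 5.** *Suppose $\|\mathsf Bx-x-\mathsf V\|\le\eta$ and all actions greedy for $x$ are safe. Then greedy strategies satisfy $\mathsf V^\sigma\ge\mathsf V-\eta$ and $\mathsf V^\tau\le\mathsf V+\eta$.*

*Proof.* Let $P$ be the transition matrix of $\sigma$ and an optimal reply to it. Then $\mathsf r+Px\ge\mathsf Bx\ge x+\mathsf V-\eta$ and $P\mathsf V\ge\mathsf V$. Multiplying by the Cesàro limit $P^*$ of the powers of $P$ gives
$$\mathsf V^\sigma=P^*\mathsf r\ge P^*\mathsf V-\eta\ge\mathsf V-\eta.$$
The claim for $\tau$ is dual. ∎

*Proof of Theorem 3(1).* The value is constant, so all actions are safe. Shift $h$ so that $\|h\|\le H/2$. The map $\mathsf N=\mathsf B-g$ fixes $h$. It therefore preserves the ball of radius $H/2$ around $h$, which contains $0$. Its damped iterates are $z_i=x_i-t_ig$. Hence
$$\|\mathsf Bx_k-x_k-g\|\le H\min\big(1,1/\sqrt{\pi\Lambda_k}\big).$$
By Lemma 5, the gap is at most twice this number. Treating $\Lambda_k\le1$ and $\Lambda_k\ge1$ separately bounds it by $3H/\sqrt{1+\Lambda_k}$. ∎

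*Proof of Theorem 4(1).*

*Stability.* Take an invariant half-line $h+t\mathsf V$, and put $z_i=x_i-t_i\mathsf V$. By nonexpansiveness and induction, $\|z_i-h\|\le\|h\|$. Since $t_i\ge\Lambda_i\to\infty$, all actions greedy for $x_i=z_i+t_i\mathsf V$ are safe from some round $i_0$ on.

Let $\mathsf B'$ be the Bellman operator restricted to safe actions, and let $\mathsf N=\mathsf B'-\mathsf V$. We have $\mathsf B'(x+t\mathsf V)=\mathsf B'x+t\mathsf V$. For large $t$ the operators $\mathsf B$ and $\mathsf B'$ agree at $h+t\mathsf V$, so $\mathsf Nh=h$. From round $i_0$ on, the $z_i$ are damped iterates of $\mathsf N$ in the invariant ball of radius $\|h\|$ around $h$. The residual bound gives
$$\mathsf Bx_i-x_i-\mathsf V=\mathsf Nz_i-z_i\to0.$$
There are finitely many strategies, so Lemma 5 shows that the greedy ones are eventually optimal. In particular, the global algorithm stops.

*The local algorithm.* We show $\mathsf U_i\to\mathsf V$; the lower bounds are dual. The $\mathsf U_i$ decrease to some $\mathsf U\ge\mathsf V$. Some optimal $\tau$ is recommended infinitely often. Passing to the limit along these rounds, we obtain in $\mathsf G^\tau$
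$$\mathsf U(s)\le\max_a\mathsf U(s,a)$$
for every state. For $s$ in a MEC $E$ we also obtain
$$\mathsf U(s)\le\max\Big(\mathsf{stay}(E,s),\ \max_{(s',a)\text{ leaving }E}\mathsf U(s',a)\Big).$$
In this MDP the value is $\mathsf V$. So $\mathsf V(s,a)\le\mathsf V(s)$, the value is constant on each MEC, and $\mathsf{stay}(E,s)\le\mathsf V(s)$.

Suppose that $M=\max(\mathsf U-\mathsf V)>0$, and let $X$ be the set where it is attained. Each $s\in X$ has a pair $(s',a)$ with $\mathsf U(s)\le\mathsf U(s',a)$. If $s$ lies in no MEC, then $s'=s$. Otherwise we can take a pair leaving the MEC of $s$, because $\mathsf U(s)>\mathsf{stay}(E,s)$. In both cases
$$\mathsf V(s)+M\le\mathsf U(s',a)\le\mathsf V(s',a)+M\le\mathsf V(s)+M,$$
so all successors of $(s',a)$ lie in $X$.

Contract every MEC to one state and keep only its leaving actions. The image of $X$ is nonempty, and each of its states has an action staying in it. It thus contains an end component of the contracted MDP, which contradicts the maximality of the MECs. Hence $\mathsf U=\mathsf V$, and the local algorithm stops for every $\varepsilon>0$. ∎
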